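\documentclass[letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\sqn}[1]{\left\| #1 \right\|^2}
\newcommand{\Exp}[1]{\mathbb{E}\!\left[ #1 \right]}
\newcommand{\algno}{\textsf{Point-SAGA}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\textbf{Tight Complexity of Minibatch Point-SAGA\\ with Unequal or Random Stepsizes on Quadratic Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{cr24} showed that Point-SAGA, with $s$ proximity operator calls per iteration, minimizes a sum of $n$ smooth and strongly convex functions of condition number $\kappa$ in $\mathcal{O}(T_1\log(1/\epsilon))$ iterations, where $T_1=n/s+\sqrt{n\kappa/s}$. We let each of the $s$ calls have its own stepsize, either fixed or drawn anew from a fixed distribution at every iteration. On quadratic problems, we determine the best asymptotic mean-square complexity up to absolute constants: it is $\min\{T_1,T_2\}\log(1/\epsilon)$, where $T_2=n/s+\sqrt{\kappa}+\kappa/s$. Two fixed stepsizes suffice to attain it, and they gain a factor of order up to $n^{1/4}$ over every single constant stepsize. The lower bound holds in dimension one. For $\kappa\geq ns$, it shows that no such choice of stepsizes improves the order of $T_1$ on the class of all smooth and strongly convex functions.
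\end{abstract}

\section{Introduction}

Randomized methods for minimizing a sum of many functions are often run with minibatches, so that several machines can work at the same time. One then hopes that $s$ machines divide the number of iterations by $s$. We study this question for a method that accesses every function $\phi$ through its proximity operator (prox), $\prox_{\phi}(z)\eqdef\argmin_{x}\big(\phi(x)+\frac12\|x-z\|^2\big)$.

Let $\mathcal{X}$ be a real Hilbert space of finite dimension, $n\geq 2$ and $[n]\eqdef\{1,\ldots,n\}$. The problem is to
\begin{equation}
\mathrm{Find}\ x^\star=\argmin_{x\in\mathcal{X}}\sum_{i=1}^n f_i(x),\label{eqpb}
\end{equation}
where every $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\leq L$. We set $\kappa\eqdef L/\mu$. The problem is called \emph{quadratic} if every $f_i$ has a constant Hessian $A_i$. The $A_i$ need not commute.

\algno\ \citep{def16} solves \eqref{eqpb} with one random prox call per iteration. \citet{cr24} analyzed it with $s\in[n]$ calls per iteration and obtained the iteration complexity $\mathcal{O}(T_1\log(1/\epsilon))$, where
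\begin{equation}
T_1\eqdef\frac ns+\sqrt{\frac{n\kappa}{s}}.
\end{equation}
Thus, for $\kappa\geq n/s$, the guaranteed speedup is of order $\sqrt s$ only. The stepsize is the sole parameter of the algorithm, and we ask how much can be gained from it. We let every machine have its own stepsize, which may also be redrawn at random at every iteration. The answer involves a second quantity,
\begin{equation}
T_2\eqdef\frac ns+\sqrt\kappa+\frac{\kappa}{s}.
\end{equation}
We prove that no such choice has an asymptotic mean-square complexity of smaller order than $\min\{T_1,T_2\}\log(1/\epsilon)$, and that this order is attained on quadratic problems. A single constant stepsize never does better than $T_1$. To reach $T_2$, it is enough to give half of the machines a long stepsize and the other half a short one. For example, if $\kappa=n$ and $s\approx\sqrt n$, this reduces the complexity from $n^{3/4}$ to $n^{1/2}$, which is a linear speedup. For twice continuously differentiable functions, the improved rate holds locally, with high probability.

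Two questions remain open. We do not know whether the improved rate holds globally for nonquadratic functions. Also, our lower bound does not cover stepsizes whose distribution depends on the iteration number or on the iterates.

The complexity $T_1$ also appears in \citet{gru23}, and in \citet{cgr25}, where the stepsize may depend on the function. The minibatch algorithm is equivalent to FedDyn \citep{aca21}, see \citet{dai26}. For $s=1$, \citet{zho20} gained a factor of about 2 with a modified algorithm. The known oracle lower bounds \citep{woo16,han21} count prox calls, so they only force about $\sqrt{n\kappa}/s$ iterations per unit of $\log(1/\epsilon)$. The idea that several stepsizes can be better than one goes back to \citet{you53} and \citet{pea55}. It was recently developed for gradient descent, with deterministic and with random stepsizes, by \citet{alt25,alt24}. In those works, the number of distinct stepsizes is not bounded as $\kappa$ grows, whereas two values suffice here.

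\begin{figure*}[t]
\begin{algorithm}[H]
\caption{\algno\ with a stepsize rule}\label{alg1}
\begin{algorithmic}[1]
\STATE \textbf{input:} $x^0\in\mathcal{X}$; table $(g_i^0)_{i=1}^n\in\mathcal{X}^n$; minibatch size $s\in[n]$; distribution $\mathcal{S}$ on $(0,+\infty)^s$
\STATE $g^0\eqdef\frac1n\sum_{i=1}^n g_i^0$
\FOR{$t=0,1,\ldots$}
\STATE draw $(\gamma_1^t,\ldots,\gamma_s^t)\sim\mathcal{S}$
\STATE draw an ordered list $(i_1^t,\ldots,i_s^t)$ of distinct indexes uniformly at random; $\Omega^t\eqdef\{i_1^t,\ldots,i_s^t\}$
\FOR{every machine $k\in[s]$ in parallel, with $i=i_k^t$,}
\STATE $z_i^t\eqdef x^t+\gamma_k^t(g_i^t-g^t)$
\STATE $x_i^{t+1}\eqdef\prox_{\gamma_k^tf_i}(z_i^t)$
\STATE $g_i^{t+1}\eqdef(z_i^t-x_i^{t+1})/\gamma_k^t\quad//=\nabla f_i(x_i^{t+1})$
\ENDFOR
\STATE $g_i^{t+1}\eqdef g_i^t$ for every $i\notin\Omega^t$
\STATE $x^{t+1}\eqdef\frac1s\sum_{i\in\Omega^t}x_i^{t+1}$
\STATE $g^{t+1}\eqdef g^t+\frac1n\sum_{i\in\Omega^t}(g_i^{t+1}-g_i^t)\quad//=\frac1n\sum_{i=1}^ng_i^{t+1}$
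\ENDFOR
\end{algorithmic}
\end{algorithm}
\end{figure*}

\section{The \algno\ algorithm with several stepsizes}

The method is shown as Algorithm~\ref{alg1}. All its random draws are independent. We call the distribution $\mathcal{S}$ a \emph{stepsize rule}. It may depend on $n$, $s$, $\mu$ and $L$. The point mass at $(\gamma,\ldots,\gamma)$ gives the algorithm of \citet{cr24}. Other rules give each machine its own fixed stepsize, or draw one random stepsize per iteration, or one per call. In all cases, an iteration makes $s$ prox calls.

The iteration is unchanged if we subtract $x^\star$ from $x^t$ and $\nabla f_i(x^\star)$ from $g_i^t$, and replace $f_i$ by $x\mapsto f_i(x+x^\star)-\langle\nabla f_i(x^\star),x\rangle$. Indeed, $\sum_i\nabla f_i(x^\star)=0$. So, for a quadratic problem, we can assume that $f_i(x)=\frac12\langle x,A_ix\rangle$. The state $u^t\eqdef(x^t,g_1^t,\ldots,g_n^t)$ then satisfies $u^{t+1}=M^tu^t$, where the $M^t$ are independent and identically distributed random linear maps.

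Let $\mathcal{F}^t$ be the $\sigma$-algebra generated by the draws made before iteration $t$. On average, the rule acts through the function
\begin{equation}
m(\lambda)\eqdef\Exp{\frac1s\sum_{k=1}^s\frac{1}{1+\gamma_k^t\lambda}},\qquad\lambda>0.
\end{equation}

\begin{proposition}\label{prop1}
Suppose that $f_i(x)=\frac12\langle x,A_ix\rangle$ for every $i\in[n]$. Then, for every $t\geq0$ and $i\in\Omega^t$, we have $g_i^{t+1}=A_ix_i^{t+1}$ and
\begin{equation}
\Exp{x_i^{t+1}\ \big|\ \mathcal{F}^t,\Omega^t}=m(A_i)x^t+A_i^{-1}\big(I-m(A_i)\big)(g_i^t-g^t).\label{eqmean}
\end{equation}
\end{proposition}
\begin{proof}
If $i$ is processed with stepsize $\gamma$, then $x_i^{t+1}=(I+\gamma A_i)^{-1}\big(x^t+\gamma(g_i^t-g^t)\big)$ and $g_i^{t+1}=A_ix_i^{t+1}$. Given $\Omega^t$, the machine that processes $i$ is uniform in $[s]$ and independent of the stepsizes. It remains to use $\gamma(I+\gamma A_i)^{-1}=A_i^{-1}\big(I-(I+\gamma A_i)^{-1}\big)$ and to average.
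\end{proof}

This suggests why unequal stepsizes can help. In a direction of curvature $\lambda$, the right-hand side of \eqref{eqmean} is what the single stepsize $\Gamma(\lambda)\eqdef(1/m(\lambda)-1)/\lambda$ would produce. For two equally frequent stepsizes, $\Gamma$ decreases from their arithmetic mean at $\lambda=0$ to their harmonic mean at $\lambda=+\infty$. So, on average, the algorithm takes long steps in flat directions and short steps in curved ones, without knowing the Hessians.

\section{Complexity Results}

As in \citet{cr24}, the error includes the table. For a rule $\mathcal{S}$, we define
\begin{equation}
\rho(\mathcal{S})\eqdef\sup\ \limsup_{t\to+\infty}\Exp{\sqn{x^t-x^\star}+\frac{1}{nL^2}\sum_{i=1}^n\sqn{g_i^t-\nabla f_i(x^\star)}}^{1/t},
\end{equation}
where the supremum is over all quadratic problems with the given $n,\mu,L$, in any finite dimension, and over all initial estimates. The weights in this error have no effect on $\rho(\mathcal{S})$. We set $\tau(\mathcal{S})\eqdef1/(1-\rho(\mathcal{S}))$ if $\rho(\mathcal{S})<1$, and $\tau(\mathcal{S})\eqdef+\infty$ otherwise. Since $\tau-1\leq1/\log(1/\rho)\leq\tau$, the number $\tau(\mathcal{S})$ measures the iterations needed per unit of $\log(1/\epsilon)$, as the target accuracy $\epsilon$ tends to zero.

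For a single constant stepsize $\gamma$, Theorem 1 of \citet{cr24} implies that
\begin{equation}
\tau(\mathcal{S})\leq\max\left\{1+\frac{1}{\gamma\mu},\ \frac ns(1+\gamma L)\right\},\label{eqcr}
\end{equation}
which is at most $T_1$ for $\gamma=\sqrt{s/(L\mu n)}$. Their bound remains valid if the supremum is extended to all smooth and strongly convex functions.

\begin{theorem}\label{th1}
For every $n\geq2$, $s\in[n]$, $L\geq\mu>0$ and every stepsize rule $\mathcal{S}$,
\begin{equation}
\tau(\mathcal{S})\geq10^{-5}\min\{T_1,T_2\}.\label{eqlow}
\end{equation}
If $\mathcal{S}$ is a single constant stepsize $\gamma$, then
\begin{equation}
\tau(\mathcal{S})\geq\frac12\max\left\{1+\frac{1}{\gamma\mu},\ \frac ns(1+\gamma L)\right\}\geq\frac{T_1}{4}.\label{eqlowc}
\end{equation}
Both bounds hold when the supremum is restricted to four problems on $\mathcal{X}=\mathbb{R}$: those in which $0$, $1$, $\lfloor n/2\rfloor$ or $n$ of the functions are $\frac L2x^2$ and the others are $\frac\mu2x^2$.
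\end{theorem}

\begin{theorem}\label{th2}
Suppose that the problem is quadratic and that $100\leq s\leq n/50$. Let $0<\gamma\leq s/(100L)$. Give $\lfloor s/2\rfloor$ machines the stepsize $\gamma$, and the other ones the stepsize $50s\gamma/n$. Then, for every $t\geq0$ and every unit vector $v\in\mathcal{X}$,
\begin{equation}
\Exp{\langle v,x^t-x^\star\rangle^2}\leq\left(1-\frac{1}{6000\,T_\gamma}\right)^{t}\Phi^0,\qquad T_\gamma\eqdef\frac{1}{\gamma\mu}+\gamma L+\frac ns,\label{equp}
\end{equation}
where
\begin{equation}
\Phi^0\eqdef3\sqn{x^0-x^\star}+\left(216\gamma^2+\frac{4\gamma n}{\mu s}\right)\frac1n\sum_{i=1}^n\sqn{g_i^0-\nabla f_i(x^\star)}.
\end{equation}
In addition, this rule satisfies $\tau(\mathcal{S})\leq6000\,T_\gamma$.
\end{theorem}

Thus, the product $\gamma L\cdot n/s$ in \eqref{eqcr} becomes a sum. By choosing
\begin{equation}
\gamma=\min\left\{\frac{1}{\sqrt{L\mu}},\ \frac{s}{100L}\right\},\label{eqgam}
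\end{equation}
we get $T_\gamma\leq100\,T_2$. Summing \eqref{equp} over an orthonormal basis then shows that $\Exp{\|x^t-x^\star\|^2}\leq\epsilon$ after $\mathcal{O}\big(T_2\log(\Phi^0\dim(\mathcal{X})/\epsilon)\big)$ iterations. Unlike in \citet{cr24}, the dimension appears in the logarithm. We have not tried to optimize the numerical constants.

\begin{corollary}\label{cor1}
For every $n\geq2$, $s\in[n]$ and $L\geq\mu>0$, on quadratic problems,
\begin{equation}
\inf_{\mathcal{S}}\tau(\mathcal{S})=\Theta\big(\min\{T_1,T_2\}\big),
\end{equation}
with absolute constants. This order is attained by a deterministic rule with at most two distinct stepsizes. If $\kappa\geq ns$ or $\kappa\leq n/s$, the stepsize $\sqrt{s/(L\mu n)}$ is optimal among all rules, up to an absolute constant, on the whole class of $L$-smooth and $\mu$-strongly convex functions.
\end{corollary}
\begin{proof}
The lower bound is \eqref{eqlow}. The value $T_1$ is achieved by \eqref{eqcr}. The order $T_2$ is achieved by Theorem~\ref{th2} with \eqref{eqgam} if $100\leq s\leq n/50$. Otherwise $T_1\leq8T_2$: if $s<100$, then $\sqrt{n\kappa/s}\leq5(n+\kappa)/s$, and if $s>n/50$, then $\sqrt{n\kappa/s}\leq8\sqrt\kappa$. Finally, $T_1\leq2T_2$ if $\kappa\geq ns$ or $\kappa\leq n/s$.
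\end{proof}

\begin{corollary}\label{cor2}
Take $s$ and the stepsizes as in Theorem~\ref{th2}. Suppose that the $f_i$ are twice continuously differentiable near $x^\star$, but not necessarily quadratic. For every $\delta\in(0,1)$, if $x^0$ and the $g_i^0$ are close enough to $x^\star$ and the $\nabla f_i(x^\star)$, then, with probability at least $1-\delta$,
\[
\sqn{x^t-x^\star}=\mathcal{O}\left(\left(1-\frac{1}{7000\,T_\gamma}\right)^t\right)\qquad\text{as }t\to+\infty.
\]
The neighborhood and the constant depend on the problem.
\end{corollary}

In the remaining range $n/s\leq\kappa\leq ns$, the gain of two stepsizes over one on quadratic problems is
\[
\frac{T_1}{T_2}=\Theta\left(\min\left\{\sqrt{\frac{\kappa s}{n}},\ \sqrt{\frac ns},\ \sqrt{\frac{ns}{\kappa}}\right\}\right).
\]
It is largest, of order $n^{1/4}$, for $\kappa\approx n$ and $s\approx\sqrt n$.

We also compare with minibatch Katyusha \citep{all18}, which uses gradients and momentum. Its complexity on the whole smooth and strongly convex class is $\mathcal{O}\big((n/s+\sqrt{n\kappa}/s+\sqrt\kappa)\log(1/\epsilon)\big)$. On quadratic problems, \algno\ matches this order whenever $\kappa\leq\max\{n,s^2\}$, with no change other than its stepsizes. For $\kappa\geq ns$, Theorem~\ref{th1} shows that it remains slower by a factor of order at least $\min\{\sqrt s,\sqrt{n/s}\}$, whatever the rule.

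\section{Proof of Theorem~\ref{th1}}

We write $p\eqdef s/n$. Dividing the $f_i$ by $\mu$ and multiplying the stepsizes by $\mu$, we can assume that $\mu=1$ and $L=\kappa$. We call $\frac12x^2$ \emph{soft} and $\frac\kappa2x^2$ \emph{stiff}. In this proof, $\rho$ and $\tau$ refer to the four problems of the statement only. We can assume that $\rho<1$. We define
\[
\alpha\eqdef1-m(1)\in(0,1),\qquad\beta\eqdef m(\kappa)\in(0,1).
\]
By Proposition~\ref{prop1}, the mean output of a sampled function $f_i$ is
\begin{equation}
(1-\alpha)x^t+\alpha(g_i^t-g^t)\quad\text{if it is soft},\qquad\beta x^t+\frac{1-\beta}{\kappa}(g_i^t-g^t)\quad\text{if it is stiff}.\label{eqout}
\end{equation}

\paragraph{No stiff function, or $n$ of them.}
If all functions are soft, $\Exp{x^{t+1}}=(1-\alpha)\Exp{x^t}$. If all are stiff, $\Exp{g_1^{t+1}-g_2^{t+1}}=(1-p\beta)\Exp{g_1^t-g_2^t}$. By Jensen's inequality, $\rho\geq\max\{1-\alpha,1-p\beta\}^2$, so that
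\begin{equation}
1/\tau\leq2\alpha,\qquad1/\tau\leq2p\beta.\label{eqA}
\end{equation}
For a single constant stepsize, this is the first inequality in \eqref{eqlowc}. The second one holds because the maximum is at least $n/s$, and at least the geometric mean of its two terms.

\paragraph{Half of the functions are stiff.}
Let $\nu\eqdef\lfloor n/2\rfloor/n$, so that $\frac29\leq\nu(1-\nu)\leq\frac14$. We start with a table that is constant on the stiff functions and constant on the soft ones. Its expectation keeps this form. By \eqref{eqout}, the expectations of $x^t$, of a stiff entry and of a soft entry are multiplied at every iteration by
\[
M\eqdef\begin{pmatrix}
(1-\nu)(1-\alpha)+\nu\beta&-c&c\\
p\kappa\beta&1-p+p(1-\beta)(1-\nu)&-p(1-\beta)(1-\nu)\\
p(1-\alpha)&-p\alpha\nu&1-p+p\alpha\nu
\end{pmatrix},
\]
where $c\eqdef\nu(1-\nu)\big(\alpha-(1-\beta)/\kappa\big)$. Since $\rho<1$, the eigenvalues of $M$ lie in the unit disk, so $\tr(M^2)\geq-3$. All entries except $p\kappa\beta$ lie in $[-1,1]$. Hence,
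\[
-3\leq\sum_{j,l}M_{jl}M_{lj}\leq7-2cp\kappa\beta\leq7-\frac49p\kappa\alpha\beta+\frac18,
\]
and
\begin{equation}
p\kappa\alpha\beta\leq24.\label{eqB}
\end{equation}

\paragraph{One stiff function.}
We now use the sampling noise to prove that
\begin{equation}
\kappa\alpha\beta\leq10^4(1+n\alpha+s\beta).\label{eqC}
\end{equation}
If $p>0.01$, this follows from \eqref{eqB}. So, let $p\leq0.01$, which implies $n\geq100$, and suppose that \eqref{eqC} is false. With $\eta\eqdef10^{-4}$ and $b\eqdef\kappa\beta/n$, we then have
\begin{equation}
\frac1n+\alpha+p\beta\leq\eta b\alpha,\qquad1\leq\eta b,\qquad\frac1\kappa\leq\eta\alpha.\label{eqhyp}
\end{equation}

Let $f_1$ be the only stiff function. We start from $x^0=0$, $g_1^0=n$, and $g_i^0=0$ for $i\geq2$. Let $H^t$ be the indicator of the event $1\in\Omega^t$. Let $y^t$, $nG^t$ and $h^t$ be the conditional expectations of $x^t$, $g_1^t$ and $g_2^t$, given the whole sequence $(H^j)_{j\geq0}$. Under this conditioning, the maps $M^j$ remain independent and the indexes $2,\ldots,n$ remain exchangeable. We drop the superscript $t$, write $+$ for $t+1$, and set $q\eqdef G-h/n$. Then \eqref{eqout} gives
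\begin{equation}
y^+=\xi+\frac Hs(\xi_1-\xi),\qquad G^+=G+H\delta,\qquad h^+=h+\frac{s-H}{n-1}(\xi-h),\label{eqrec}
\end{equation}
where
\begin{gather*}
\xi\eqdef(1-\alpha)y-\alpha q,\qquad\xi_1\eqdef\beta y+\frac{(1-\beta)(n-1)}{\kappa}q,\\
\delta\eqdef\frac{\kappa\xi_1}{n}-G=by-\omega q-\frac hn,\qquad\omega\eqdef1-(1-\beta)\Big(1-\frac1n\Big).
\end{gather*}
The variable $H$ has mean $p$ and is independent of $(y,G,h)$. Averaging $y^+-y$ over $H$ gives $-a_0y-a_1q$, with
\[
a_0\eqdef\Big(1-\frac1n\Big)\alpha+\frac{1-\beta}{n},\qquad a_1\eqdef\Big(1-\frac1n\Big)\Big(\alpha-\frac{1-\beta}{\kappa}\Big).
\]
By \eqref{eqhyp},
\begin{equation}
0\leq a_0\leq\eta b\alpha,\qquad0.98\alpha\leq a_1\leq\alpha,\qquad\frac1n\leq\omega\leq1,\qquad p\omega\leq\eta b\alpha.\label{eqcoef}
\end{equation}

In the rest of this step, we use the inner product $\langle y,z\rangle\eqdef\sum_{t\geq0}\Exp{y^tz^t}$ and its norm. All the processes above have finite norm, by Jensen's inequality and $\rho<1$. We set
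\[
X\eqdef\|y\|,\qquad Y\eqdef\|G\|,\qquad Z\eqdef\|\delta\|,\qquad U\eqdef bX,\qquad W\eqdef\sqrt\omega\,Y.
\]
Then $X\leq\eta U$, and $W>0$ because $G^0=1$. We sum over $t$ the expected increments of $h^2$, $G^2$, $y^2$ and $yG$, in this order.

First, $(h^+)^2-h^2\leq\frac{s-H}{n-1}(\xi^2-h^2)$ by convexity, and $h^0=0$. So, $\|h\|\leq\|\xi\|\leq X+Y+\|h\|/n$, which yields
\begin{equation}
\|h\|\leq2(X+Y),\qquad\|q\|\leq2(X+Y).\label{eqh}
\end{equation}
Second, $-1=p\big(2\langle G,\delta\rangle+Z^2\big)$, so that
\begin{equation}
Z^2\leq-2\langle G,\delta\rangle,\qquad Z\leq2Y.\label{eqG}
\end{equation}
Third, $(y^+)^2-y^2\geq2y(y^+-y)$ and $y^0=0$, so that
\begin{equation}
-\langle y,q\rangle\leq\frac{a_0}{a_1}X^2\leq2\eta bX^2.\label{eqy}
\end{equation}
Fourth, $y^+G^+-yG=(y^+-y)G+H\hat y\delta$, where $\hat y\eqdef(1-1/s)\xi+\xi_1/s$. Since $y^0G^0=0$,
\[
a_1Y^2=-a_0\langle y,G\rangle+\frac{a_1}{n}\langle h,G\rangle+p\langle\hat y,\delta\rangle.
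\]
We have $p\|\hat y\|\leq pX+(p\alpha+1/\kappa)\|q\|\leq pX+0.02\alpha\|q\|$. Using \eqref{eqcoef}, \eqref{eqh} and $Z\leq2Y$, we obtain
\[
0.98\alpha Y^2\leq\eta\alpha UY+0.1\alpha(X+Y)Y+pXZ.
\]
We multiply by $\omega/\alpha$ and use \eqref{eqcoef} again, which gives
\begin{equation}
0.88W^2\leq1.1\eta UW+\eta UZ.\label{eqW}
\end{equation}

Let $K\eqdef\sqrt{U^2+Z^2}$. By \eqref{eqW}, $W\leq0.02K$. Hence, $K>0$ and $X+W\leq0.021K$. Using the definition of $\delta$, the identity $G=q+h/n$, and \eqref{eqcoef}--\eqref{eqy}, we get
\begin{align*}
\frac{Z^2}{2}&\leq-b\langle y,q\rangle-\frac bn\langle y,h\rangle+\omega\langle q,G\rangle+\frac1n\langle h,G\rangle\\
&\leq2\eta U^2+2U(X+W)+4(X+W)W\leq0.045K^2.
\end{align*}
So, $Z\leq0.3K$. The definition of $\delta$ also gives $U\leq Z+\omega\|q\|+\|h\|/n\leq Z+4(X+W)\leq0.4K$. Therefore, $K^2\leq K^2/4$, a contradiction. This proves \eqref{eqC}.

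\paragraph{Conclusion.}
By \eqref{eqA}, we have $n/s\leq2\tau$ and $\tau^{-2}\leq4p\alpha\beta$. With \eqref{eqB}, this gives $\sqrt\kappa\leq10\tau$. By \eqref{eqC}, at least one of the three inequalities
\[
\kappa\alpha\beta\leq3\cdot10^4,\qquad\kappa\beta\leq3\cdot10^4n,\qquad\kappa\alpha\leq3\cdot10^4s
\]
holds. The first one implies $\sqrt{n\kappa/s}\leq350\tau$, so that $T_1\leq352\tau$. By \eqref{eqA}, each of the other two implies $\kappa/s\leq6\cdot10^4\tau$, so that $T_2\leq10^5\tau$. This proves \eqref{eqlow}.\qed

\section{Proof of Theorem~\ref{th2}}

We do not show that a Lyapunov function decreases in expectation along the iterates. Instead, we construct one for the averaged iteration, show that it tolerates perturbations, and use it to bound the second-moment matrix of the state. Bounding this matrix is a classical approach to linear systems with multiplicative noise \citep[Chapter 9]{boy94}.

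We assume that $f_i(x)=\frac12\langle x,A_ix\rangle$. Multiplying the $A_i$, the $g_i^t$, $\mu$ and $L$ by $\gamma$, we can also assume that $\gamma=1$. With $p\eqdef s/n$ and $\sigma\eqdef50p\leq1$, machine $k$ has the stepsize $\gamma_k\in\{1,\sigma\}$. We have $L\leq s/100$ and $T_\gamma=1/\mu+L+1/p$. We define
\[
S\eqdef1+\sigma\leq2,\qquad\gamma_k'\eqdef S-\gamma_k,\qquad\theta\eqdef\frac{\sum_k\gamma_k}{\sum_k\gamma_k'}.
\]
Then $\gamma_k\gamma_k'=\sigma$. Since $s\geq100$, we have $0.98\leq\theta\leq1$, and a fraction at least $0.49$ of the machines have the stepsize $1$.

We denote by $\av$ the average over all pairs $(i,k)\in[n]\times[s]$. For vectors attached to the index $i$, we write $(v,v')\eqdef\langle v,A_i^{-1}v'\rangle$, $|v|^2\eqdef(v,v)$ and $\|v\|_{A_i}^2\eqdef\langle v,A_iv\rangle$.

\paragraph{The iteration as a perturbed linear map.}
Let $u=(x,g_1,\ldots,g_n)$ be a state, and $w\eqdef\frac1n\sum_ig_i$. Let $e=(e_{ik})\in\mathcal{X}^{n\times s}$ be an arbitrary perturbation. We define $d_{ik}$ and $a_{ik}$ by
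\begin{equation}
x+e_{ik}=A_i^{-1}(g_i+d_{ik})+a_{ik},\qquad a_{ik}=\gamma_k(d_{ik}+w).\label{eqR}
\end{equation}
Equivalently, $(A_i^{-1}+\gamma_kI)d_{ik}=r_{ik}(u)+e_{ik}$, where $r_{ik}(u)\eqdef x-\gamma_kw-A_i^{-1}g_i$. We define a new state $u^+$, which is linear in $(u,e)$, by
\begin{equation}
x^+\eqdef x+\Delta,\quad\Delta\eqdef-\av a_{ik},\qquad g_i^+\eqdef g_i+p\bar d_i,\quad\bar d_i\eqdef\frac1s\sum_{k=1}^sd_{ik}.\label{eqplus}
\end{equation}
If machine $k$ processes $f_i$ in Algorithm~\ref{alg1}, then $g_i$ changes by $d=(A_i^{-1}+\gamma_kI)^{-1}r_{ik}(u^t)$, and the prox output is $x^t-\gamma_k(d+g^t)$. Therefore, $u^{t+1}=u^+$ for
\begin{equation}
u=u^t,\qquad e_{ik}=\big(n\mathbf{1}_{\{i=i_k^t\}}-1\big)\,r_{ik}(u^t).\label{eqnoise}
\end{equation}

\paragraph{The Lyapunov function.}
We define
\begin{equation}
V(u)\eqdef\sqn x+2S\langle x,w\rangle+\frac{\theta S}{p}\av|g_i|^2+\frac\sigma p\Big(\theta\av\sqn{g_i}+\sqn w\Big).
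\end{equation}
We have $\sigma/p=50$ and $2S|\langle x,w\rangle|\leq\frac12\sqn x+8\sqn w$. Hence,
\begin{equation}
\frac12\sqn x+42\sqn w+\frac{\theta S}{s}\sum_{i=1}^n|g_i|^2\leq V(u)\leq\frac32\sqn x+\frac2p\av|g_i|^2+108\av\sqn{g_i}.\label{eqV}
\end{equation}
In particular, $V$ is positive definite. Moreover, $\|r_{ik}(u)\|_{A_i}\leq\sqrt L(\|x\|+\|w\|)+|g_i|$. So, by \eqref{eqV} and the Cauchy--Schwarz inequality, for every $(i,k)$,
\begin{equation}
\sqn{r_{ik}(u)}_{A_i}\leq\Big(4L+\frac{s}{\theta S}\Big)V(u)\leq1.2\,\frac sS\,V(u).\label{eqr}
\end{equation}

\paragraph{Contraction up to the perturbation.}
Let
\[
D_1\eqdef\av\big[\gamma_k|d_{ik}|^2+\gamma_k|g_i|^2\big],\quad D_2\eqdef\av\sqn{a_{ik}},\quad D_3\eqdef\sigma\sqn w,\quad N\eqdef S\av\sqn{e_{ik}}_{A_i},
\]
and $D\eqdef D_1+D_2+D_3$. By the definition of $\theta$, we have $\av[\theta\gamma_k'g_i]=\av[\gamma_kw]$ and $\av[\theta\gamma_k'|g_i|^2]=\av[\gamma_k|g_i|^2]$. We take the inner product of the first equation in \eqref{eqR} with $\gamma_kd_{ik}+\theta\gamma_k'g_i$, whose average is $-\Delta$. On the right-hand side, we use
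\begin{align*}
(g_i+d_{ik},\gamma_kd_{ik}+\theta\gamma_k'g_i)&=\gamma_k|d_{ik}|^2+\theta\gamma_k'|g_i|^2+\big(\theta S+(1-\theta)\gamma_k\big)(g_i,d_{ik}),\\
\langle a_{ik},\gamma_kd_{ik}\rangle&=\sqn{a_{ik}}-S\langle a_{ik},w\rangle+\sigma\langle d_{ik}+w,w\rangle,\\
\langle a_{ik},\theta\gamma_k'g_i\rangle&=\theta\sigma\langle d_{ik}+w,g_i\rangle.
\end{align*}
Averaging and rearranging yields
\begin{align}
J&\eqdef\langle x+Sw,\Delta\rangle+\theta S\av(g_i,d_{ik})+\sigma\av\langle\theta g_i+w,d_{ik}\rangle\notag\\
&\phantom{:}=\av\langle e_{ik},\gamma_kd_{ik}+\theta\gamma_k'g_i\rangle-D_1-(1-\theta)\av\big[\gamma_k(g_i,d_{ik})\big]-D_2-(1+\theta)D_3.\label{eqid}
\end{align}
Since $\gamma_k+\theta\gamma_k'\leq S$, the first term in the second line is at most $\sqrt{ND_1}\leq\frac34D_1+\frac13N$. Also, $2\av[\gamma_k|g_i||d_{ik}|]\leq D_1$. Therefore,
\begin{equation}
2J\leq-0.48D_1-2D_2-2D_3+\tfrac23N.\label{eqJ}
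\end{equation}

Expanding $V(u^+)$ with \eqref{eqplus} gives
\begin{align}
V(u^+)-V(u)&=2J+\sqn\Delta+2Sp\av\langle x+\Delta,d_{ik}\rangle\notag\\
&\quad+p\Big(\theta S\av|\bar d_i|^2+\theta\sigma\av\sqn{\bar d_i}+\sigma\sqn{\av d_{ik}}\Big).\label{eqexp}
\end{align}
We have $\sqn\Delta\leq D_2$. Since $\sigma\leq\gamma_k\leq1$, we also have
\begin{equation}
\sigma\av|d_{ik}|^2\leq D_1,\qquad\sigma^2\av\sqn{d_{ik}}\leq2D_2+2D_3.\label{eqd}
\end{equation}
Thus, the second line of \eqref{eqexp} is at most $\frac{1}{50}(2D_1+4D_2+4D_3)\leq0.08D$. For the remaining term, we substitute $x$ from \eqref{eqR} and use \eqref{eqd} and $\av\sqn{a_{ik}+\Delta}\leq D_2$:
\begin{align*}
\sigma\av\langle x+\Delta,d_{ik}\rangle&=\sigma\av(g_i+d_{ik},d_{ik})-\sigma\av\langle e_{ik},d_{ik}\rangle+\av\langle a_{ik}+\Delta,\sigma d_{ik}\rangle\\
&\leq\tfrac32D_1+\tfrac12(N+D_1)+\big(\tfrac32D_2+D_3\big)\leq2D+\tfrac12N.
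\end{align*}
Since $2Sp/\sigma\leq0.08$, combining these bounds with \eqref{eqJ} gives
\begin{equation}
V(u^+)-V(u)\leq-0.24D+0.71N\leq-0.04(D+N)+\tfrac34N.\label{eqdis}
\end{equation}

We now compare $D+N$ with $V(u)$. If $\gamma_k=1$, then \eqref{eqR} implies
\[
\sqn x\leq\frac4\mu\Big(|g_i|^2+|d_{ik}|^2+\sqn{e_{ik}}_{A_i}\Big)+4\sqn{a_{ik}}.
\]
Summing over these pairs $(i,k)$ and dividing by $ns$, we get $0.49\sqn x\leq4(D_1+N)/\mu+4D_2$. In addition, $0.49\av|g_i|^2\leq D_1$ and $\sqn{g_i}\leq L|g_i|^2$. So, \eqref{eqV} yields $V(u)\leq221\,T_\gamma(D+N)$. With $\varrho\eqdef1-1/(6000\,T_\gamma)$, we conclude from \eqref{eqdis} that, for every $(u,e)$,
\begin{equation}
V(u^+)\leq\varrho V(u)+\frac{3S}{4ns}\sum_{i,k}\sqn{e_{ik}}_{A_i}.\label{eqiss}
\end{equation}

\paragraph{The sampling noise.}
For a linear form $\ell$ on the state space, let $\|\ell\|_*^2\eqdef\max_{u\neq0}\ell(u)^2/V(u)$. We prove by induction on $t$ that
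\begin{equation}
\Exp{\ell(u^t)^2}\leq\varrho^tV(u^0)\|\ell\|_*^2\qquad\text{for every linear form }\ell.\label{eqind}
\end{equation}
This is clear for $t=0$. Suppose that it holds for $t$, and fix $\ell$. By linearity,
\[
\ell(u^+)=\ell_0(u)+\sum_{i,k}\langle v_{ik},e_{ik}\rangle
\]
for a deterministic linear form $\ell_0$ and deterministic vectors $v_{ik}$. The square of this quantity is at most $\|\ell\|_*^2$ times the right-hand side of \eqref{eqiss}. Maximizing their ratio over $(u,e)$ gives
\begin{equation}
\frac1\varrho\|\ell_0\|_*^2+\frac{4ns}{3S}\sum_{i,k}|v_{ik}|^2\leq\|\ell\|_*^2.\label{eqdual}
\end{equation}

Next, let $y_{ik}$ be real numbers and $\tilde y_{ik}\eqdef y_{ik}-\frac1n\sum_jy_{jk}$. For $k\neq l$, the covariance of $y_{i_k^tk}$ and $y_{i_l^tl}$ is $-\frac{1}{n(n-1)}\sum_i\tilde y_{ik}\tilde y_{il}$. So, as in \citet{hoe51},
\[
\mathrm{Var}\Big(\sum_ky_{i_k^tk}\Big)=\frac{1}{n-1}\sum_{i,k}\tilde y_{ik}^2-\frac{1}{n(n-1)}\sum_i\Big(\sum_k\tilde y_{ik}\Big)^2\leq\frac{1}{n-1}\sum_{i,k}y_{ik}^2.
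\]
We apply this to $y_{ik}=n\langle v_{ik},r_{ik}(u^t)\rangle$. The perturbation \eqref{eqnoise} has conditional mean zero, so that
\[
\Exp{\ell(u^{t+1})^2\ \big|\ \mathcal{F}^t}\leq\ell_0(u^t)^2+\frac{n^2}{n-1}\sum_{i,k}\langle v_{ik},r_{ik}(u^t)\rangle^2.
\]
By \eqref{eqr}, the linear form $u\mapsto\langle v_{ik},r_{ik}(u)\rangle$ has squared norm $\|\cdot\|_*^2$ at most $1.2\frac sS|v_{ik}|^2$. We take expectations and apply the induction hypothesis to every term:
\[
\Exp{\ell(u^{t+1})^2}\leq\varrho^tV(u^0)\left(\|\ell_0\|_*^2+\frac{0.9\,n}{n-1}\cdot\frac{4ns}{3S}\sum_{i,k}|v_{ik}|^2\right)\leq\varrho^{t+1}V(u^0)\|\ell\|_*^2.
\]
The last inequality follows from \eqref{eqdual} and $0.9n/(n-1)\leq0.91\leq\varrho$. This proves \eqref{eqind}.

For $\ell(u)=\langle v,x\rangle$ with $\|v\|=1$, \eqref{eqV} gives $\|\ell\|_*^2\leq2$. It also gives $2V(u^0)\leq\Phi^0$, since $|g_i|^2\leq\sqn{g_i}/\mu$. This proves \eqref{equp}. Applying \eqref{eqind} to every coordinate of the state shows that $\rho(\mathcal{S})\leq\varrho$.\qed

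\section{Proof of Corollary~\ref{cor2}}

We center the state $u^t$ at the solution. The proxs are differentiable at the corresponding points, and there are finitely many possible samples. Hence, $u^{t+1}=M^tu^t+o(\|u^t\|)$ uniformly, where the $M^t$ are the maps of the quadratic problem with $A_i=\nabla^2f_i(x^\star)$. Let $\varrho_2\eqdef1-1/(7000\,T_\gamma)$, and choose $\varrho_1\in(\varrho,\varrho_2)$. By \eqref{eqind},
\[
Q(u)\eqdef\sqn u+\sum_{j\geq1}\varrho_1^{-j}\,\Exp{\sqn{M^{j-1}\cdots M^0u}}
\]
is a finite, positive definite quadratic form. It satisfies $\Exp{Q(M^0u)}\leq\varrho_1Q(u)$. So, there is $\zeta>0$ such that $\Exp{Q(u^{t+1})\,|\,\mathcal{F}^t}\leq\varrho_2Q(u^t)$ whenever $Q(u^t)\leq\zeta$. The process $\varrho_2^{-t}Q(u^t)$, stopped when it first exceeds $\zeta$, is therefore a nonnegative supermartingale. By the maximal inequality, it exceeds $\zeta$ with probability at most $Q(u^0)/\zeta$. The claim follows for all initial states with $Q(u^0)\leq\delta\zeta$.\qed

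\end{document}
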